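# A Counting Bound for Density-Dependent Group Testing, Tight up to Polylogarithmic Factors on Every Hereditary Family

Claude

*Autonomous unpublished manuscript*

## Abstract

In density-dependent group testing, a pool whose fraction of defectives is $\rho$ tests positive with probability $f(\rho)$. The classical counting bound can then be far from the true number of tests. We determine what replaces it.

To every nonconstant nondecreasing $f$ we attach an explicit price $c_t(G)$ for screening $G$ items when $t$ defectives are already known. Suppose that the defective set belongs to a family $\mathcal F$ on $n$ items that is closed under taking subsets. Let $N_j$ be the number of members of size $j$, and let $\nu_j$ be the largest number of pairwise disjoint ones. When $f$ and $\mathcal F$ are known and a constant error probability is allowed, the optimal worst-case numbers of adaptive and non-adaptive tests are

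$$\max_j\, j\,c_{j-1}\big(N_j^{1/j}\big)\qquad\text{and}\qquad \max_j\, j\,c_0(\nu_j),$$

respectively, up to factors polylogarithmic in $n$. The constants depend on neither $f$ nor $\mathcal F$, and $O(\log^2 n)$ rounds suffice in the adaptive case. For power-law test functions with sublinear prices, we narrow both gaps to one logarithm. We also show that, under dilution, prior structure and adaptivity can save polynomial factors.

## 1 INTRODUCTION

In group testing, one seeks the set $K$ of defective items in a population of size $n$ by testing pools of items (Dorfman, 1943; Aldridge et al., 2019). The basic benchmark is the counting bound: if $K$ is known to lie in a family $\mathcal F$, then about $\log|\mathcal F|$ binary tests are needed.

For classical tests, which are positive exactly when the pool contains a defective, this bound is close to the truth. Gonen et al. (2022) identify a member of any family of $k$-sets with $O(\log|\mathcal F|+k\log^2k)$ adaptive tests. Nikpey et al. (2024) use $O(H+\mathbb E|K|)$ tests on average for any prior of entropy $H$. De Bonis (2023) studies general families with few rounds, and Nikolopoulos et al. (2020) study populations divided into communities.

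Dilution changes the scale of the problem. Building on the count-dependent model of Cheng et al. (2023), Morjaria et al. (2025) let a pool of density $\rho$ test positive with probability $f(\rho)$. They consider non-adaptive tests and i.i.d. defectives with mean number $k$. For $f(\rho)=a_0+a_1\rho^\alpha$, and for related functions, they find a sample complexity of $k(n/k)^{\min\{\gamma,1\}}$ up to a logarithmic factor. Here $\gamma=\alpha$ if $a_0=0$, and $\gamma=2\alpha$ otherwise. Related work treats sharp density thresholds (Gerbner et al., 2013), single-target search with size-dependent noise (Kaspi et al., 2018), and Dorfman's procedure with correlated, diluted samples (Wan et al., 2021).

The quantity $k(n/k)^\gamma$ is not an entropy. This raises two questions: which property of the possible defective sets does it measure, and what does it become for other test functions and other prior knowledge?

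**Our Contributions:** We answer both questions, up to polylogarithmic factors, for every nondecreasing test function and every *hereditary* family, meaning a family closed under taking subsets. Such families express statements like "at most $k$ people are infected", "the infections lie in at most $h$ households", or "all cases attended one of these events". For $f(\rho)=\rho^\gamma$ with $0<\gamma<1$, Theorems 1 and 2 give

$$\text{adaptive: }\ \max_j\, jN_j^{\gamma/j},\qquad\qquad \text{non-adaptive: }\ \max_j\, j\nu_j^{\gamma}.$$

So the adaptive cost depends only on *how many* sets of each size are possible. The non-adaptive cost depends only on how many of them can be *packed disjointly*.

For the family of all sets of size at most $k$, both $N_j^{1/j}$ and $\nu_j$ have order $n/j$. Both formulas then reduce to $k(n/k)^\gamma$, which conceals the difference between them. If instead all cases lie in one of $n/k$ disjoint groups of size $k$, the adaptive cost falls to about $n^\gamma+k$, while the non-adaptive cost stays at about $k(n/k)^\gamma$. For classical tests, both formulas have order $k$ on every hereditary family whose largest member has size $k$. These polynomial differences are therefore caused by dilution.

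Theorem 3 sharpens the bounds for power laws with $\gamma<1$. Theorem 4 shows, for $f(\rho)=\rho^\gamma$, that the remaining logarithmic gap in the adaptive bound cannot be closed using only the orders of magnitude of the numbers $N_j^{1/j}$.

## 2 MODEL DESIGN

### 2.1 MODEL DEFINITIONS

**Definition 1 (Test Function).** A test function is a nondecreasing map $f:[0,1]\to[0,1]$ with $f(0)<f(1)$. It may be discontinuous and may depend on $n$. Testing a nonempty pool $S\subseteq[n]$ returns 1 with probability $f(|S\cap K|/|S|)$, and 0 otherwise. Each test has fresh randomness, including a repeated test of the same pool.

**Definition 2 (Hereditary Family).** A family $\mathcal F\subseteq 2^{[n]}$ is hereditary if it contains every subset of each of its members. Let $k\ge1$ be the size of its largest member. Let $N_j$ count its members of size $j$, and put $G_j=N_j^{1/j}$. Let $\nu_j$ be the largest number of pairwise disjoint members of size $j$. The $N_1$ items $v$ with $\{v\}\in\mathcal F$ are called *candidates*.

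**Definition 3 (Price).** Put $\varphi=\arcsin\sqrt f$. For integers $t\ge0$ and $g\ge1$, and real $G\ge1$, let

$$\delta_t(g)=\max_{0\le i\le t}\left[\varphi\Big(\frac{i+1}{g+i}\Big)-\varphi\Big(\frac{i}{g+i}\Big)\right],\qquad c_t(G)=\min_{1\le g\le G}\frac{G}{g\,\delta_t(g)^2}.$$

The indices $i$ and $g$ are integers, and $1/0=\infty$. The price is finite because $\delta_t(1)=\varphi(1)-\varphi(0)>0$.

The price describes a simple way to screen $G$ items. Split them into pools of size $g$, add $i$ known defectives to each pool, and test each pool about $\delta_t(g)^{-2}$ times. Adding known defectives is familiar from threshold testing (Damaschke, 2006).

**Definition 4 (Counting and Packing Bounds).**

$$\mathsf A=\max_{1\le j\le k} j\,c_{j-1}(G_j),\qquad \mathsf P=\max_{1\le j\le k} j\,c_0(\nu_j).$$

### 2.2 MODEL OVERVIEW

Let $n\ge2$. An algorithm knows $f$ and $\mathcal F$, may be randomized, and must output $K$ with probability at least $3/4$ for every $K\in\mathcal F$. Running $O(\log(1/\varepsilon))$ copies in parallel reduces the error probability to $\varepsilon$.

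Let $T_{\rm ad}$ be the smallest worst-case number of tests of an adaptive algorithm. A *round* is a collection of tests chosen before any of their outcomes is seen. Let $T_{\rm na}$ be the corresponding minimum for algorithms with one round. We write $\log$ for the base-two logarithm.

## 3 ALGORITHM DEFINITIONS

We use two primitives, constructed in Section D.1. *Screening* decides whether a set contains a defective. *One-round recovery* finds all defectives in a set that contains at most $d$ of them. Both may use the defectives already found.

### 3.1 ADAPTIVE DESIGNS

A container is a small, growing set that anticipates where the remaining defectives lie.

**Algorithm 1 (Container).** The parameters are an integer $j\ge1$ and a real $G>0$ with $N_j<G^j$. Start with $U=\emptyset$, $h=j$, and the hypergraph $\mathcal H$ of all $j$-sets in $\mathcal F$.

- To *prune*, repeat the following while possible. Take the first item that lies in at least $G^{h-1}$ edges of $\mathcal H$, add it to $U$, and delete those edges. Prune once at the start.
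- When *fed* an item $v\in U$, do nothing.
- When fed an item $v\notin U$, record a *miss*. Add $v$ to $U$, replace $\mathcal H$ by $\{E\setminus\{v\}:v\in E\in\mathcal H\}$, decrease $h$ by one, and prune.

**Algorithm 2 (Container Scan).** Let $m^*$ be the least power of two exceeding $N_1$. For $m=1,2,4,\dots,m^*$, let $j(m)$ be the least $j\ge1$ with $N_j<(m/j)^j$. Maintain a container $U_m$ with parameters $(j(m),m/j(m))$. Note that $j(m^*)=1$, so $U_{m^*}$ contains every candidate.

The scan consists of *runs*. Each run lists the candidates that have been neither found nor set aside. Those in $U_1$ come first, then those in $U_2$, then those in $U_4$, and so on. The run sets aside an initial segment of this list. If the segment is the whole list, the scan stops. Otherwise the run finds one defective later in the list and feeds it to every container.

The *length* of a run is one plus the number of items it sets aside. Sections D.2 and D.5 implement the runs.

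**Algorithm 3 (Sample and Contain).** Let $L=C\log^2n$ for a large absolute constant $C$. Make one *pass* for each $\kappa=k,k/2,k/4,\dots$ with $\kappa\ge1$. Let $K'$ be the set of defectives not found before the pass, and let $W_1$ be the set of all candidates. For $j=1,2,4,\dots$:

1. Keep each item of $W_j$ independently with probability $q_j=\min\{1,Lj/\kappa\}$. Apply one-round recovery with $d=2Lj$ to the kept items not yet found. This determines the set $X_j$ of kept items in $K'$.
2. If $q_j=1$ or $|X_j|<2j$, end the pass.
3. Otherwise feed $X_j$ to a new container with parameters $(2j,2G_{2j})$, and let $W_{2j}$ be the resulting set.

### 3.2 NON-ADAPTIVE DESIGN

**Algorithm 4 (Layered Design).** Consider the powers of two $j\le k$ in decreasing order. Choose a maximal collection of disjoint $j$-sets of $\mathcal F$ that avoid the earlier layers, and let the layer $V_j$ be its union. Apply one-round recovery to all layers simultaneously, using $d=2j$ on $V_j$.

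## 4 OVERVIEW OF TECHNIQUES

| Test function | Tests | Lower bound | Upper bound |
|---|---|---|---|
| Any [Theorem 1] | Adaptive | $\mathsf A$ | $\mathsf A\log^3n$ |
| Any [Theorem 1] | $(1+\log k)^2$ rounds | $\mathsf A$ | $\mathsf A\log^5n$ |
| Any [Theorem 2] | Non-adaptive | $\mathsf P$ | $\mathsf P\log^2n$ |
| Power law, $\gamma<1$ [Theorem 3] | Adaptive | $\max_j jG_j^\gamma$ | $\sum_jG_j^\gamma$, plus $k\log n$ if $f(0)>0$ |
| Power law, $\gamma<1$, $f(1)<1$ [Theorem 3] | Non-adaptive | $\sum_j\nu_j^\gamma\log(2j)$ | $\sum_j\nu_j^\gamma\log n$ |

Table 1: Bounds for hereditary families, with constant factors omitted.

▶ **Adaptive lower bound.** We accompany each test with an occasional hint that names a new defective. Hints are likelier when unnamed defectives are dense in the pool, which is when the test can be most informative. We compare this experiment with one reference experiment that does not depend on $K$, as in the meta-converse of Polyanskiy et al. (2010). In a second-moment calculation, each hint costs a factor $O(G)$ and each test costs a factor $\exp(O(1/c_{j-1}(G)))$. A set of size $j$ produces at most $j$ hints, however the pools are chosen.

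▶ **Adaptive upper bounds.** If $N_j<G^j$, then Algorithm 1 misses fewer than $j$ times and adds fewer than $jG$ items by pruning. This forces most runs of the scan to be short.

The construction belongs to the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Its closest relative is Theorem B of Campos and Samotij (2024), which treats arbitrary hereditary families through hard-core probabilities. We use degrees among the $j$-sets, which bound the container's size directly.

Three other ideas have precedents. Helmbold et al. (2000) trade off two kinds of prediction mistakes. Lin and Lin (2016) sum a concave search cost over the runs between wrong guesses. The analysis of Algorithm 3 uses the sample-compression argument of Littlestone and Warmuth (1986).

▶ **Non-adaptive bounds.** A pool cannot be dense in many disjoint sets at once, which gives the lower bound. A maximal packing of $j$-sets leaves fewer than $j$ defectives outside its union, which gives the upper bound.

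## 5 MAIN RESULTS

### 5.1 GENERAL TEST FUNCTIONS

All constants in Theorems 1 and 2 are absolute.

**Theorem 1.** *Let $f$ be any test function and $\mathcal F$ any hereditary family.*

1a **Lower bound:** $T_{\rm ad}=\Omega(\mathsf A)$.

1b **Upper bound:** $T_{\rm ad}=O(\mathsf A\log^3n)$.

1c **Few rounds:** *$O(\mathsf A\log^5n)$ tests suffice in at most $(1+\log k)^2$ rounds.*

**Theorem 2.** *Let $f$ be any test function and $\mathcal F$ any hereditary family.*

2a **Lower bound:** $T_{\rm na}\ge\mathsf P/64$.

2b **Upper bound:** $T_{\rm na}=O\big(\log n\sum_{j\le k}c_0(\nu_j)\big)=O(\mathsf P\log^2n)$.

Suppose that $\mathcal F$ is given by a list of its maximal members and that $\varphi$ can be evaluated at unit cost. Then our algorithms have randomized implementations that run in time polynomial in $n$, the length of the list, and the number of tests (Section D.6).

### 5.2 POWER-LAW TEST FUNCTIONS

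Let $f(\rho)=a_0+a_1\rho^\alpha$, where $a_0\ge0$, $a_1>0$ and $a_0+a_1\le1$. Put $\gamma=\alpha$ if $a_0=0$, and $\gamma=2\alpha$ otherwise. Throughout this subsection we assume $0<\gamma<1$, and constants may depend on $f$.

**Theorem 3.** *For every hereditary family $\mathcal F$, the following hold.*

3a **Adaptive tests:**

$$\Omega\Big(\max_{j\le k}jG_j^\gamma\Big)\le T_{\rm ad}\le O\Big(\sum_{j\le k}G_j^\gamma+\mathbb 1[a_0>0]\,k\log n\Big).$$

3b **Non-adaptive tests:** *If also $f(1)<1$, then*

$$\Omega\Big(\sum_{j\le k}\nu_j^\gamma\log(2j)\Big)\le T_{\rm na}\le O\Big(\sum_{j\le k}\nu_j^\gamma\log n\Big).$$

When $a_0=0$, the two sides of 3a differ by a factor $O(\log 2k)$. Both sides can be attained.

**Theorem 4.** *Let $f(\rho)=\rho^\gamma$ with $0<\gamma<1$. For arbitrarily large $k$, there are hereditary families $\mathcal F^-\subseteq\mathcal F^+$ whose largest members have size $k$, such that both satisfy $G_j=\Theta((k/j)^{1/\gamma})$ for all $j\le k$, while*

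$$T_{\rm ad}(\mathcal F^-)=\Theta(k),\qquad T_{\rm ad}(\mathcal F^+)=\Theta(k\log k).$$

**Corollary 1 (Exposure Groups).** *Let $\mathcal F$ consist of all subsets of $M$ given groups, each of size at most $k$, with arbitrary overlaps. Then*

$$T_{\rm ad}=O\big(n^\gamma\log^{1-\gamma}(2M)+k+\mathbb 1[a_0>0]\,k\log n\big).$$

*If the groups partition $[n]$ into sets of size $k$, then $T_{\rm na}=\Omega(k(n/k)^\gamma)$. For such a partition with $k=\Theta(n^\gamma)$, we have $T_{\rm na}/T_{\rm ad}\ge n^{\gamma(1-\gamma)-o(1)}$.*

### 5.3 SCOPE OF THE RESULTS

The lower bounds in Theorems 1 and 2 need heredity. Suppose that each possible set consists of one item together with a label of that item, written on $O(\log n)$ extra items. Testing the extra items individually then identifies the set, although the hereditary closure of this family is expensive. The upper bounds apply to any family through its hereditary closure, and Lemma 3 below holds without heredity.

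We do not claim that the powers of $\log n$ in Theorems 1 and 2 are optimal. We also leave open the complexity for a fixed number $r\ge2$ of rounds.

## A APPENDIX TABLE OF CONTENTS

- Section B establishes the properties of the price.
- Section C proves the lower bounds in Theorems 1–3.
- Section D proves their upper bounds and Corollary 1.
- Section E proves Theorem 4.

## B PROPERTIES OF THE PRICE

The Bhattacharyya coefficient of $\mathrm{Bern}(f(x))$ and $\mathrm{Bern}(f(y))$ is $\cos(\varphi(x)-\varphi(y))$. This is the reason for working with $\varphi$.

**Lemma 1.** *Let $t\ge0$ and $G\ge1$.*

*(i) For integers $0\le u\le t$ and $1\le\ell\le m$,*

$$\left[\varphi\Big(\frac{u+\ell}{u+m}\Big)-\varphi\Big(\frac u{u+m}\Big)\right]^2\le\frac{8\max\{1,G\ell/m\}}{c_t(G)}.$$

*(ii) The price $c_t(G)$ is at least $4/\pi^2$ and is nonincreasing in $t$. For every $G'\ge1$,*

$$c_t(G')\le8\max\{1,G'/G\}\,c_t(G).$$

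*Proof.* (i) Let $g=\lfloor\min\{G,m/\ell\}\rfloor$, and define the intervals

$$J=\Big[\frac u{u+m},\frac{u+\ell}{u+m}\Big],\qquad I_i=\Big[\frac i{g+i},\frac{i+1}{g+i}\Big].$$

We show that $J$ is covered by at most two of $I_0,\dots,I_t$. If $u=0$ or $g=1$, then $J\subseteq I_0$. If $g=m$, then $\ell=1$ and $J=I_u$.

Otherwise put $i=\lfloor ug/m\rfloor$, so that $i+1\le u\le t$. The increasing map $x\mapsto x/(1-x)$ sends $I_i\cup I_{i+1}$ to $[i/g,(i+2)/(g-1)]$. It sends $J$ to $[u/m,(u+\ell)/(m-\ell)]$. The first interval contains the second, because $i/g\le u/m<(i+1)/g$ and $\ell/m\le1/g$.

Since $\varphi$ is nondecreasing, its increment over $J$ is at most $2\delta_t(g)$. Finally, $\delta_t(g)^2\le G/(g\,c_t(G))$ and $G/g\le2\max\{1,G\ell/m\}$.

(ii) The first two statements follow from the definition. For the third, let $g$ and $i$ attain $c_t(G)$. Apply (i) at $G'$ with $u=i$, $m=g$ and $\ell=1$. This gives

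$$c_t(G')\le\frac{8\max\{1,G'/g\}}{\delta_t(g)^2}=8\max\{g/G,\,G'/G\}\,c_t(G),$$

and $g\le G$. ∎

**Lemma 2.** *For the test functions of Section 5.2, $\delta_t(g)^2=\Theta(g^{-\gamma})$ and $c_t(G)=\Theta(G^\gamma)$, uniformly in $t$.*

*Proof.* On $[0,1/2]$, the function $\varphi$ is a bi-Lipschitz function of $\rho^{\gamma/2}$. On $[1/2,1]$, it is Hölder with exponent $1/2$, because $f$ is Lipschitz there and $\arcsin\sqrt x$ is Hölder with exponent $1/2$. Hence $\varphi$ is Hölder with exponent $\gamma/2$ on $[0,1]$.

Each interval in the definition of $\delta_t(g)$ has length at most $1/g$, so $\delta_t(g)^2=O(g^{-\gamma})$. The choice $i=0$ gives the reverse bound. Since $\gamma<1$, the minimum of $Gg^{\gamma-1}$ over $g\le G$ is $\Theta(G^\gamma)$. ∎

## C ANALYSIS OF LOWER BOUNDS

### C.1 THE COUNTING INEQUALITY

**Lemma 3.** *There is an absolute constant $C\ge1$ with the following property. Consider any adaptive algorithm using at most $T$ tests, and let $s_K$ be its probability of success when the defective set is $K$. For every integer $j\ge1$ and real $G\ge1$,*

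$$\sum_{|K|\le j}s_K^2\le(CG)^j\exp\Big(\frac{CT}{c_{j-1}(G)}\Big).\tag{1}$$

*In addition,*

$$\sum_{K\subseteq[n]}s_K^2\le\exp\big(T/c_0(1)\big).\tag{2}$$

*Proof.* By Jensen's inequality, we may assume that the algorithm is deterministic. Let $P_K$ be the law of a transcript that includes the test outcomes. Let $Q$ be a law on such transcripts that does not depend on $K$. Writing $\hat K$ for the output, Cauchy–Schwarz gives

$$s_K^2\le Q(\hat K=K)\sum_\omega\frac{P_K(\omega)^2}{Q(\omega)}.$$

The events $\{\hat K=K\}$ are disjoint. It therefore suffices to bound the last sum uniformly in $K$. We use the identity

$$\frac{x^2}{y}+\frac{(1-x)^2}{1-y}=1+\frac{(x-y)^2}{y(1-y)}.\tag{3}$$

*Proof of (2).* Under $Q$, let the outcomes be independent $\mathrm{Bern}(q)$, where $q=(f(0)+f(1))/2$. Put $\delta=\varphi(1)-\varphi(0)$ and $\theta=\varphi(1)+\varphi(0)$. Then

$$f(1)-f(0)=\sin\theta\sin\delta,\qquad 4q(1-q)=1-\cos^2\theta\cos^2\delta\ge\sin^2\theta.$$

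Thus (3) is at most $1+\delta^2$ when $y=q$ and $x\in[f(0),f(1)]$. Iterating over the tests proves (2), since $\delta^2=1/c_0(1)$.

*Proof of (1): the two experiments.* Put $\eta=1/(10c_{j-1}(G))<1/4$. Each test now produces a pair $(y,v)$. Here $y$ is the outcome, and $v$ is either an item, called a *hint*, or the symbol $\perp$. The algorithm ignores the hints.

Suppose that the current pool contains $u$ previously hinted items and $m$ other items. If $m=0$, both experiments draw $y\sim\mathrm{Bern}(f(1))$ and give no hint. Otherwise put

$$q=f\Big(\frac u{u+m}\Big),\qquad q'=(1-\eta)q+\frac\eta2.$$

The reference experiment has conditional probabilities

$$Q(1,\perp)=(1-\eta)q',\qquad Q(0,\perp)=(1-\eta)(1-q'),\qquad Q(y,v)=\frac{\eta}{2m},$$

where $v$ ranges over the $m$ unhinted items of the pool. This rule does not involve $K$.

Now fix $K$ with $|K|\le j$, and let $\ell$ of these $m$ items be defective. Put

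$$p=f\Big(\frac{u+\ell}{u+m}\Big),\qquad r=\min\Big\{1,\frac{1280\,\eta G\ell}m\Big\},\qquad p'=\max\{q,p-r\}.$$

Set

$$P_K(1,\perp)=(1-r)p',\qquad P_K(0,\perp)=(1-r)(1-p).$$

The remaining masses are $p-(1-r)p'$ for outcome 1 and $r(1-p)$ for outcome 0. Spread each evenly over hints naming the $\ell$ unhinted defectives. The total probability of a hint is at most $r+(p-p')\le2r$, and it is zero if $\ell=0$.

Under $P_K$, every hint is a new member of $K$. Hence the outcomes have their correct law, there are at most $j$ hints, and $u\le j-1$ whenever $\ell\ge1$.

*Terms with a hint.* If $\ell\geq1$, each likelihood ratio is at most $(2r/\ell)/(\eta/2m)\le5120G$. With $C_1=10240$, it follows that

$$\sum_{y,\;v\ne\perp}\frac{P_K(y,v)^2}{Q(y,v)}\le C_1Gr.\tag{4}$$

*Terms without a hint.* We claim that, for an absolute constant $C_2$,

$$\sum_y\frac{P_K(y,\perp)^2}{Q(y,\perp)}\le(1-r)e^{C_2\eta}.\tag{5}$$

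This is immediate when $r=1$, so assume $r<1$. Let $\Delta=\varphi(\frac{u+\ell}{u+m})-\varphi(\frac u{u+m})$ and $\sigma=\sqrt{q(1-q)}$. Lemma 1(i) gives

$$\Delta^2\le80\eta+r/16,$$

and this also holds when $\ell=0$. With $\psi=\arcsin\sqrt q$, we have

$$p-q=\sin\Delta\,\sin(2\psi+\Delta)\le2\sigma\Delta+\Delta^2.$$

Consequently $0\le p'-q\le2\sigma\Delta+80\eta$, and so $|p'-q'|\le2\sigma\Delta+81\eta$. Concavity of $x(1-x)$ gives $q'(1-q')\ge(\sigma^2+\eta)/4$. By Cauchy–Schwarz,

$$\frac{(p'-q')^2}{q'(1-q')}\le4(4\Delta^2+81^2\eta)\le r+C_3\eta$$

for an absolute constant $C_3$. Since $1-p\le1-p'$, identity (3) bounds the left side of (5) by

$$\frac{(1-r)^2(1+r+C_3\eta)}{1-\eta}\le(1-r)\frac{1+C_3\eta}{1-\eta}.$$

This proves (5).

*Iteration.* By (4) and (5), each test satisfies

$$\mathbb E_K\left[\frac{P_K(y,v)}{Q(y,v)}\,(C_1G)^{-\mathbb 1[v\ne\perp]}\;\middle|\;\text{past}\right]\le e^{C_2\eta}.$$

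There are at most $T$ tests and at most $j$ hints. Therefore $\sum_\omega P_K(\omega)^2/Q(\omega)\le(C_1G)^je^{C_2\eta T}$, which proves (1). ∎

### C.2 THEOREM 1 LOWER BOUND

Fix $j\le k$, and note that $\frac9{16}2^j\ge(9/8)^j$.

If $G_j\ge2C$, apply (1) with $G=G_j/(2C)$. The $G_j^j$ members of size $j$ each have $s_K\ge3/4$. Hence $T\ge C^{-1}\ln(9/8)\,j\,c_{j-1}(G)$.

If $G_j<2C$, apply (2) to the $2^j$ subsets of one member of size $j$. This gives $T\ge\ln(9/8)\,j\,c_0(1)$.

In both cases, Lemma 1(ii) yields $T=\Omega(j\,c_{j-1}(G_j))$. ∎

### C.3 THEOREM 2 LOWER BOUND

Fix $j$, put $\nu=\nu_j$, and choose disjoint members $K_1,\dots,K_\nu$ of size $j$. Build each $K_i$ from the empty set by adding one item at a time. This produces $j\nu$ pairs of consecutive sets, all in $\mathcal F$.

For such a pair and a pool $S$, let $\Delta_S$ be the difference between the values of $\varphi$ at the two densities. For a fixed design, the squared total variation distance between the two outcome laws is at most

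$$1-\prod_S\cos^2\Delta_S\le\sum_S\Delta_S^2.$$

Success probability $3/4$ requires the distance, averaged over the design, to be at least $1/2$. Thus $\mathbb E\sum_S\Delta_S^2\ge1/4$ for every pair.

Now fix a pool $S$ of size $g$, and put $\ell_i=|S\cap K_i|$. The increments along the $i$th chain are nonnegative and sum to $\varphi(\ell_i/g)-\varphi(0)$. By Lemma 1(i), the sum of $\Delta_S^2$ over all pairs is at most

$$\sum_{i=1}^\nu\frac{8(1+\nu\ell_i/g)}{c_0(\nu)}\le\frac{16\nu}{c_0(\nu)},$$

where disjointness gives $\sum_i\ell_i\le g$. Hence $j\nu/4\le16T\nu/c_0(\nu)$. ∎

### C.4 THEOREM 3 LOWER BOUNDS

The lower bound in 3a follows from Theorem 1a and Lemma 2.

For 3b, let $K\in\mathcal F$ have size $j$. Here $P_K$ denotes the joint law of the algorithm's randomness and the outcomes. For $v\in K$, the event $\{\hat K=K\setminus\{v\}\}$ has probability at least $3/4$ under $P_{K\setminus\{v\}}$. Under $P_K$, the probabilities of these $j$ events sum to at most $1/4$. Data processing and convexity of the binary divergence $d$ give

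$$\sum_{v\in K}D_{\rm KL}(P_{K\setminus\{v\}}\,\|\,P_K)\ge j\,d\Big(\frac34\,\Big\|\,\frac1{4j}\Big)\ge\frac j4\ln(2j).\tag{6}$$

Consider a pool of size $g$ containing $\ell\ge1$ items of $K$. Put $p=f(\ell/g)$ and $q=f((\ell-1)/g)$. Concavity gives $p-q\le a_1(\ell/g)^\alpha/\ell$. Since $f(1)<1$,

$$d(q\|p)\le\frac{(p-q)^2}{p(1-p)}=O\big((\ell/g)^\gamma\ell^{-2}\big).$$

The pool therefore contributes $O(g^{-\gamma})$ to the left side of (6).

For each integer $s\ge0$ with $2^s\le\nu_1$, let $j_s$ be the largest $j$ with $\nu_j\ge2^s$. Sum (6) over $2^s$ disjoint members of size $j_s$. A pool $S$ meets at most $\min\{|S|,2^s\}$ of them. Multiplying by $2^{s(\gamma-1)}$, we obtain

$$2^{s\gamma}j_s\ln(2j_s)=O\left(\mathbb E\sum_S\min\Big\{\Big(\frac{2^s}{|S|}\Big)^\gamma,\Big(\frac{|S|}{2^s}\Big)^{1-\gamma}\Big\}\right).$$

Now sum over $s$. Each pool contributes $O(1)$, so the right side is $O(T)$. The left side is at least

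$$\sum_j\ln(2j)\sum_{s:\,2^s\le\nu_j}2^{s\gamma}\ge\frac12\sum_j\nu_j^\gamma\ln(2j).\qquad∎$$

## D ANALYSIS OF UPPER BOUNDS

An algorithm stops with an arbitrary output if it exceeds its stated budget or reaches an undefined step. Put $\beta_n=(10n)^{-3}$.

### D.1 PREREQUISITES

In Lemmas 4 and 5, there are $t$ known defectives outside the set being examined.

**Lemma 4 (Screening).** *A set of $g$ items with $\delta_t(g)>0$ can be screened in one round, with error at most $\beta\le1/2$, using $O(\delta_t(g)^{-2}\log(1/\beta))$ tests. Any nonempty set $B$ can be screened with error at most $\beta_n$ using $O(c_t(|B|)\log n)$ tests.*

*Proof.* Add $i$ known defectives, where $i$ attains $\delta=\delta_t(g)$. The probability of a positive outcome is $q=f(i/(g+i))$ if the set has no defective. Otherwise it is at least $p=f((i+1)/(g+i))$.

Repeat the test $R$ times. The likelihood-ratio rule between $q$ and $p$ has total error at most $\cos^R\delta\le e^{-R\delta^2/2}$. The rule is a threshold on the number of positives, so the bound remains valid for probabilities above $p$.

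For the second statement, let $g$ attain $c_t(|B|)$. Cover $B$ by at most $2|B|/g$ subsets of size $g$, and screen each with error $\beta_n/(2n)$. ∎

The next decoder is a majority-vote form of NCOMP (Chan et al., 2011).

**Lemma 5 (One-Round Recovery).** *Let $d,G\ge1$. If $V$ has at most $dG$ items and at most $d$ defectives, then one round of $O(d\,c_t(G)\log n)$ tests finds those defectives with error at most $\beta_n$.*

*Proof.* Assume that $V$ is nonempty. Put $G'=\max\{1,|V|/(10d)\}$, and let $g$ attain $c_t(G')$. Order $V$ uniformly at random. Cover the positions by $\lceil|V|/g\rceil$ windows of length $g$, and assign each position to one window containing it. Screen every window with error $1/10$. Each item receives the verdict of its window as a vote.

A defective receives a positive vote with probability at least $0.9$. A non-defective has no companions if $g=1$. Otherwise its window contains a defective with probability at most $dg/|V|\le0.1$. It therefore receives a positive vote with probability at most $0.2$.

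Take majority votes over $O(\log n)$ independent repetitions. Hoeffding's inequality and a union bound give error at most $\beta_n$. By Lemma 1(ii), one repetition costs $O(|V|c_t(G')/G')=O(d\,c_t(G))$. ∎

**Lemma 6 (Containers).** *Suppose that all items fed to Algorithm 1 lie in one member of $\mathcal F$. Then there are at most $j-1$ misses, and pruning adds fewer than $jG$ items in total. The container is determined by its sequence of misses.*

*Proof.* We maintain $|\mathcal H|<G^h$. This holds initially. After pruning, every item has degree less than $G^{h-1}$, so the inequality also holds after a miss. Each pruned item removes at least $G^{h-1}$ edges. One pruning therefore adds fewer than $G$ items.

Suppose that there are $j$ misses $v_1,\dots,v_j$. They are distinct, so by heredity they form an edge of the initial hypergraph. By induction, $\{v_{i+1},\dots,v_j\}$ is an edge after the $i$th miss. Indeed, pruning could delete this edge only by putting a later miss into $U$, which is impossible. After the $j$th miss we have $\emptyset\in\mathcal H$, contradicting $|\mathcal H|<G^0=1$.

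So there are at most $j-1$ misses and at most $j$ prunings. The last statement follows from the definition. ∎

**Lemma 7 (Run Lengths).** *Suppose that every item found by Algorithm 2 is defective. Then there are at most $k+1$ runs, and the $i$th longest has length at most $5G_j$, where $j=\max\{1,\lfloor i/2\rfloor\}$. This holds even if some defectives are set aside.*

*Proof.* Every run except the last finds a new defective. Every run has length at most $N_1+1\le2G_1$, which settles $i=1$.

Fix $j\le k$, and let $m$ be the least power of two exceeding $\min\{jG_j,N_1\}$. Then $m\le m^*$, $m\le2jG_j$ and $j(m)\le j$.

Call a run *exceptional* if it is the last run or causes a miss of $U_m$. By Lemma 6, at most $j$ runs are exceptional. In any other run, the found item already lies in $U_m$. The items set aside precede it in the list, so they lie in $U_1\cup U_2\cup U_4\cup\dots\cup U_m$.

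These items were never fed to a container, so they entered by pruning. By Lemma 6, their total number over all non-exceptional runs is less than $2m\le4jG_j$. At least $j$ of the $2j$ longest runs are non-exceptional. Hence the $2j$th longest, if it exists, has length at most $1+4G_j\le5G_j$. ∎

### D.2 THEOREM 1 UPPER BOUND

Implement a run by screening consecutive blocks of $1,2,4,\dots$ items until one is positive. Locate the first defective in that block by halving, and set aside everything before it. If no block is positive, set aside the whole list.

With probability at least $3/4$, all screenings are correct by Lemma 4. The scan then finds exactly $K$. A run of length $\lambda$ uses two screenings at most for each $s$ with $2^s\le\lambda$, each on at most $2^s$ items.

Fix $s$. Among the runs of length at least $2^s$, consider the $i$th in chronological order. At least $i-1$ defectives are known when it starts. Put $j=\max\{1,\lfloor i/2\rfloor\}\ge i/3$. Lemma 7 gives $2^s\le5G_j$. By Lemma 1(ii), the price of each of its screenings at this scale is at most

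$$40\,c_{j-1}(G_j)\le120\,\mathsf A/i.$$

Sum over $i\le k+1$ and over the $O(\log n)$ values of $s$. Including the factor $O(\log n)$ from Lemma 4 gives $O(\mathsf A\log^3n)$ tests. ∎

### D.3 THEOREM 1 WITH FEW ROUNDS

We show that a pass of Algorithm 3 that starts with $|K'|\le\kappa$ leaves at most $\kappa/2$ defectives unfound. Put $\tau=\kappa/(4(1+\log k))$. Given the past, each of the following statements about step $j$ fails with probability at most $\beta_n$.

1. *We have $|X_j|\le2Lj$.* Its mean is at most $Lj$, so Chernoff's bound applies.
2. *If $q_j<1$ and $|K'\cap W_j|\ge\kappa/4$, then $|X_j|\ge2j$.* Here the mean is at least $Lj/4$, and Chernoff's bound applies again.
3. *If the pass continues, $W_{2j}$ omits at most $\tau$ items of $K'\cap W_j$.* By Lemma 6 there are at most $n^{2j}$ possible containers. A fixed one that omits more than $\tau$ such items contains $X_j$ with probability at most $e^{-q_j\tau}$. The union bound is $n^{2j}\exp(-Lj/(4+4\log k))\le\beta_n$.

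When the first statement holds, Lemma 5 recovers $X_j$ with error at most $\beta_n$. There are at most $1+\log k$ passes, each with at most $1+\log k$ steps. With probability at least $3/4$, every step therefore satisfies all these statements and recovers $X_j$ correctly.

In that event, $|K'\setminus W_j|\le\tau\log j\le\kappa/4$ throughout a pass. If the pass ends with $q_j=1$, it has found all of $K'\cap W_j$. If it ends otherwise, then $|K'\cap W_j|<\kappa/4$. In both cases at most $\kappa/2$ defectives remain. After the last pass, none remain.

At step $j$, at least $j-1$ defectives are known, and Lemma 6 gives $|W_j|\le3jG_j$. By Lemma 5, the step takes one round and

$$O\big(Lj\,c_{j-1}(G_j)\log n\big)=O(\mathsf A\log^3n)$$

tests. Summing over the steps proves 1c. ∎

### D.4 THEOREM 2 UPPER BOUND

The layers of Algorithm 4 cover all candidates, and $|V_j|\le j\nu_j$. Each $V_j$ contains fewer than $2j$ defectives. For the first layer this holds because $k<2j$. For a later layer, $2j$ defectives in $V_j$ would form a member of $\mathcal F$, contradicting the maximality of the packing that defined $V_{2j}$.

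By Lemma 5, the layer $V_j$ costs $O(j\,c_0(\nu_j)\log n)$ tests. Heredity makes $\nu_i$ nonincreasing in $i$, so Lemma 1(ii) gives

$$j\,c_0(\nu_j)=O\Big(\sum_{j/2<i\le j}c_0(\nu_i)\Big).$$

Sum over the layers. The second bound in 2b follows from $c_0(\nu_i)\le\mathsf P/i$. ∎

### D.5 THEOREM 3 UPPER BOUNDS

The upper bound in 3b follows from Theorem 2b and Lemma 2. For 3a, we let the scan overlook some defectives and recover them afterwards. Put $\epsilon=1/100$.

**Lemma 8.** *For the test functions of Section 5.2, there is a procedure* Find$(B)$ *that returns an item of $B$ or "none". If $B$ has $g\ge1$ items, of which $\ell$ are defective, then:*

*(i) for $\ell\ge1$, it returns "none" with probability at most $\epsilon\ell^{-3}$;*

*(ii) it returns a non-defective with probability at most $\beta_n$;*

*(iii) its expected number of tests is*

$$O\big(g^\gamma+\mathbb 1[a_0>0]\Pr[\text{a defective is returned}]\log n\big).$$

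*Proof.* Let $R$ be a large integer depending on $f$. Repeat the following attempt until something is returned.

*Detect.* Test $B$ a total of $\lceil Rg^\gamma\rceil$ times. If $a_0=0$, return "none" when every outcome is negative. If $a_0>0$, return "none" when the fraction of positives is at most $a_0+a_1g^{-\alpha}/2$. This happens with probability at least $0.9$ if $\ell=0$, and with probability $e^{-\Omega(R\ell^\gamma)}$ otherwise. These bounds are immediate for $a_0=0$ and follow from Hoeffding's inequality for $a_0>0$.

*Locate.* Reduce $B$ to one item by halving. At depth $i\ge1$, screen one half with error $2^{-i}/10$. By Lemmas 2 and 4, this costs $O(\sum_i i\,(g/2^i)^\gamma)=O(g^\gamma)$. If $\ell\ge1$, the resulting item is defective with probability at least $0.9$.

*Confirm.* Test that item alone. If $a_0=0$, do so $R$ times and return it if any outcome is positive. If $a_0>0$, do so up to $\lceil R\log n\rceil$ times. Abandon the attempt at the first time $i\ge R$ when the fraction of positives is below $a_0+a_1/2$. If this never happens, return the item.

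For $a_0>0$, Hoeffding's inequality shows that a defective is rejected with probability at most $\sum_{i\ge R}e^{-ia_1^2/2}\le0.1$. A non-defective survives time $i\ge R$ with probability at most $e^{-ia_1^2/2}$. It thus uses $O(1)$ tests in expectation and is returned with probability $n^{-\Omega(R)}$. For $a_0=0$, a defective is also rejected with probability at most $0.1$, and a non-defective is never returned.

Each attempt ends the procedure with probability at least $0.8$. This gives (i) and (ii) for large $R$. Each confirmation of a defective succeeds with probability at least $0.9$, which gives (iii). ∎

*Proof of the upper bound in 3a.* Put $\Sigma=\sum_jG_j^\gamma$ and $s^*=\lceil\log N_1\rceil$. In the analysis, we stop the process and declare failure if Find returns a non-defective. All subsequent counts are then taken to be zero. There are at most $6n^2$ calls, so this has probability at most $0.01$.

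*The scan.* In each run, call Find on consecutive blocks of nominal sizes $1,2,4,\dots$, where the last block of the list may be shorter. Set aside every block for which the answer is "none". End the run when an item is returned.

Let $b_s$ be the number of calls of nominal size $2^s$. A run making such a call has length at least $2^s$, and the lengths sum to at most $N_1+1$. Together with Lemma 7, this gives

$$\sum_sb_s2^{\gamma s}=O(\Sigma),\qquad b_s\le2^{1+s^*-s}.\tag{7}$$

*The clean-up.* For $s=0,\dots,s^*$, collect the unfound items from all set-aside blocks of nominal size at most $2^s$. Divide them into as few blocks of size at most $2^s$ as possible. On each block, call Find repeatedly, removing found items, until it answers "none" or the block is empty.

Let $y_s$ and $x_s$ be the expected numbers of defectives in the collected set before and after stage $s$, with $x_{-1}=0$. By Lemma 8(i), a call in the scan sets aside at most $\epsilon$ defectives in expectation. A clean-up block containing a defective retains at most $\sum_{\ell\geq1}\epsilon\ell^{-2}\le2\epsilon$ defectives in expectation. Hence

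$$y_s\le x_{s-1}+\epsilon\,\mathbb Eb_s,\qquad x_s\le2\epsilon\,y_s.$$

It follows that $y_s\le\sum_{r\le s}4^{r-s}\,\mathbb Eb_r$. By (7), $x_{s^*}\le8\epsilon$. So a defective remains unfound with probability at most $0.08$.

The expected number of calls in stage $s$ is at most

$$1+\sum_{r\le s}2^{r-s}\,\mathbb Eb_r+y_s\le1+2\sum_{r\le s}2^{r-s}\,\mathbb Eb_r.$$

Multiply by $2^{\gamma s}$ and sum over $s$. Since $0<\gamma<1$, the result is $O(N_1^\gamma+\sum_r2^{\gamma r}\mathbb Eb_r)=O(\Sigma)$.

At most $k$ defectives are returned. By Lemma 8(iii), the expected total cost is therefore $O(\Sigma+\mathbb 1[a_0>0]\,k\log n)$. Stopping at ten times this bound adds at most $0.1$ to the error probability. The total error probability is below $1/4$. ∎

*Proof of Corollary 1.* We have $N_j\le\min\{\binom nj,M\binom kj\}$. Use $G_j\le en/j$ for $j\le\log(2M)$, and $G_j\le2ek/j$ for larger $j$. Theorem 3a then gives the adaptive bound. For a partition, $\nu_k=n/k$, so Theorem 2a and Lemma 2 give the non-adaptive bound. Substituting $k=\Theta(n^\gamma)$ and $M=n/k$ gives the ratio. ∎

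### D.6 RUNNING TIME

Given the maximal members of $\mathcal F$, the packings in Algorithm 4 can be built greedily. It remains to compute the numbers $N_j$ and the degrees in Algorithm 1. At any time, $\mathcal H$ consists of the $h$-subsets of the sets $E\setminus U$, where $E$ ranges over the maximal members containing all the misses.

Karp et al. (1989) prove the following. Given $M$ sets that can each be counted, sampled uniformly and tested for membership in polynomial time, the size of their union can be estimated to any fixed relative error, with failure probability $\beta$, using $\mathrm{poly}(M,\log(1/\beta))$ such operations.

Each count $x$ that we need is the size of such a union, so we can use an estimate in $[x,2x]$. The inequality $|\mathcal H|<G^h$ is preserved, and each pruning adds fewer than $2G$ items. Only the constants in our bounds change. For the union bound in Section D.3, fix the estimator's random bits before drawing the sample. The container is then still determined by its misses.

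## E PROOF OF THEOREM 4

*Construction.* Let $J\ge1$, and let $D$ be a large constant depending on $\gamma$. For $0\le i\le J$, put $k_i=\lceil D2^{\gamma(J-i)}\rceil$, and take disjoint strata $V_i$ of size $2^ik_i$. Then $k=\sum_ik_i=\Theta(2^{\gamma J})$ and $n=\Theta(2^J)$.

Let $\mathcal F^+$ consist of the sets with at most $k_i$ items in each $V_i$. Fix $E\in\mathcal F^+$ of size $k$. Let $\mathcal F^-$ consist of the subsets of $E$ and the members of $\mathcal F^+$ that lie in a single stratum.

*Counting.* For $j\le k$, let $s$ be the largest index with $k_s\ge j$, or let $s=0$ if there is none. Then $k_s=\Theta(j)$ and $2^s=\Theta((k/j)^{1/\gamma})$. The subsets of $V_s$, or of $E$ in the second case, show that $N_j(\mathcal F^-)\ge2^{sj}$. In the other direction,

$$N_j(\mathcal F^+)\,2^{-sj}\le\prod_i\sum_{r\le k_i}\binom{2^ik_i}r2^{-sr}\le\prod_{i\le s}e^{k_i2^{i-s}}\prod_{i>s}\big(e2^{i-s}\big)^{k_i}=e^{O(k_s)}.$$

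So both families have $G_j=\Theta(2^s)$. Theorem 3a places both complexities between $\Omega(k)$ and $O(k\log k)$.

*Upper bound for $\mathcal F^-$.* Individual tests are noiseless, so test each item of $E$. Then call Find on the remaining items, at expected cost $O(n^\gamma)=O(k)$. If it returns "none", output the defectives found in $E$. If it returns an item of $V_i$, then $K\subseteq V_i$. Theorem 3a, applied to that stratum, costs $O(k_i2^{\gamma i})=O(k)$. Constant amplification and truncation give $T_{\rm ad}(\mathcal F^-)=O(k)$.

*Lower bound for $\mathcal F^+$.* Make each $v\in V_i$ defective independently with probability $p_v=2^{-i-1}$. For large $D$, Chernoff's bound shows that with probability at least $0.9$, every stratum $V_i$ has between $k_i/4$ and $k_i$ defectives. A valid algorithm thus succeeds under this prior with probability at least $0.675$.

We realize each test by a Bernoulli factory (see Mendo, 2019). Draw a positive integer $Z$ with generating function $\mathbb Ez^Z=1-(1-z)^\gamma$. Sample items uniformly from the pool with replacement, and reveal their states. Stop at the first defective or after $Z$ samples. Return 1 if a defective was sampled. This has probability $1-\mathbb E(1-\rho)^Z=\rho^\gamma$, as required.

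Given the revealed history, the unrevealed items remain independent with their prior probabilities. Since $p_v\le1/2$, their likeliest configuration has no defective. Hence the probability that all defectives have been revealed is at least the probability of success.

Award a reward $p_v^{-\gamma}$ when a defective $v$ is first revealed. With probability at least $1/2$, all defectives are revealed and every stratum has at least $k_i/4$ of them. The expected total reward is therefore at least

$$\frac18\sum_ik_i2^{\gamma i}=\Omega(k\log k).$$

It remains to show that one test has expected reward at most 2. Consider a pool of size $g$ with $\ell$ defectives. Let $\mu$ be the sum of $p_v$ over its unrevealed items. We may assume $\mu>0$. Given $K$, each defective in the pool is the one sampled with probability $g^{-\gamma}\ell^{\gamma-1}$.

A sum $X$ of independent Bernoulli variables satisfies

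$$\mathbb E\frac1{1+X}=\int_0^1\mathbb Ez^X\,dz\le\min\Big\{1,\frac1{\mathbb EX}\Big\}.$$

Thus, given the history, $\mathbb E[1/\ell\mid v\in K]\le2/\mu$ for each unrevealed $v$ in the pool. By Jensen's and Hölder's inequalities, the expected reward of the test is at most

$$g^{-\gamma}\Big(\frac2\mu\Big)^{1-\gamma}\sum_vp_v^{1-\gamma}\le g^{-\gamma}\Big(\frac2\mu\Big)^{1-\gamma}g^\gamma\mu^{1-\gamma}\le2,$$

where the sum runs over the unrevealed items of the pool. Hence $T_{\rm ad}(\mathcal F^+)=\Omega(k\log k)$. ∎
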